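# Uniform Stability of Unsupervised Feature Selection on Every Sample: Sharp Thresholds at $1/n$ and $1/\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature selection keeps $k$ coordinates from which the data can be reconstructed, and uniform stability bounds the influence of one training sample on the reconstruction loss. Wu and Cheng gave the stability rate $\mathcal O(1/(n\min\{\sqrt{\lambda_1},\lambda_1\})+1/n)$ for a scorer–selector model with a fixed linear autoencoder, under three assumptions on the sample and the minimizers. In this paper, we construct a deterministic solver for the same objective with stability $\mathcal O(1/(n\tau))$, where $\tau$ is a free tolerance. The bound holds on every sample, for every $\lambda_1\ge0$, and for jointly trained nonlinear networks with bounded parameters. The solver returns the exact optimal selector on well-conditioned samples. As $\tau$ decreases slowly to zero, it converges to a global population minimizer under every distribution. Further, we determine exactly which stability rates $\beta_n$ are compatible with consistency. The condition is $n\beta_n\to\infty$ for bounded networks and $\sqrt n\,\beta_n\to\infty$ for unrestricted decoders.

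## 1 Introduction

The dimension of a dataset can be reduced by building new features or by keeping a few of the original ones. The second route preserves the meaning of the coordinates, but it involves a discrete choice, which a small change in the data may reverse.

Uniform stability [2] measures this sensitivity. Wu and Cheng [1] studied it for a model in which a feature scorer and a top-$k$ feature selector share an autoencoder, with the scorer's loss weighted by $\lambda_1$. Their main theorem bounds the effect of deleting one of $n$ samples by
$$
\mathcal O\left(\frac1{n\min\{\sqrt{\lambda_1},\lambda_1\}}+\frac1n\right).\tag{1}
$$
The theorem has three limitations. The autoencoder is linear and is held fixed under the deletion. Three assumptions are needed, the first of which postulates that the selector moves at most a constant times as much as the scorer, although the top-$k$ operation is discontinuous. Finally, the bound diverges as $\lambda_1\to0$, and the case $\lambda_1=0$ is left open.

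We remove these limitations. Since a constant algorithm is perfectly stable, each stability bound below comes with a guarantee that the problem is still solved. Our contributions are as follows.

- We give a deterministic, symmetric solver for the objective of [1] with stability $\mathcal O(1/(n\tau))$ on all samples. It needs none of the three assumptions, allows trained nonlinear networks, and has no dependence on $\lambda_1$. It reproduces the exact selector on $\tau$-regular samples and is consistent for every distribution when $\tau\to0$ slowly (Theorem 1).
- For the unmodified minimizer of [1], we obtain the rate $\mathcal O(1/n)$ uniformly in $\lambda_1\ge0$, under a gap and an eigenvalue condition (Proposition 1).
- We show that the rate $1/(n\tau)$ is optimal, and that consistency is achievable exactly when $n\beta_n\to\infty$ (Theorem 3).
- For the general selection problem formulated in [1], whose decoder is arbitrary, we show that the threshold becomes $\sqrt n\,\beta_n\to\infty$ (Theorem 4).

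We review related work and fix notation, then describe the solver, state the guarantees and discuss them. All proofs are in the Supplementary Material at the end.

## 2 Related work

**Algorithmic stability in learning theory.** The generalization bound of Bousquet and Elisseeff [2] was sharpened in [3, 4], and its last logarithmic factor was removed by Nguyen-Cung and Nguyen [5]. These results take a stability bound as input. Such bounds are available for convex problems [2, 6]. For nonconvex problems, Charles and Papailiopoulos [7] obtain the rate $1/n$ for global minimizers. They require a Polyak–Łojasiewicz inequality on every sample and compatibility between the minimizers of neighboring samples, and they point out the difficulty of choosing stably among many minimizers. Theorem 1 needs neither condition. Minimax trade-offs between stability and accuracy are studied in [8], whereas our thresholds concern consistency at each fixed distribution.

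**Stability of feature selection.** Xu, Caramanis and Mannor [9] showed that the Lasso and other methods that discard redundant features are not uniformly stable. Yuan and Li [10] analyze hard thresholding by fixing the support or by imposing conditions for support recovery. Empirical measures of the agreement between selected sets are treated in [11]. Bagging [12], combined with the inflated argmax or top-$k$ operator [13, 14], gives assumption-free guarantees. Those guarantees hold for most deletions, and the output may contain more than $k$ items. Our bounds hold for every deletion and use at most $k$ features.

**Techniques that we adapt.** Choosing the first cell in nested partitions comes from the selection theorem of Kuratowski and Ryll-Nardzewski [15]. Our clipping step uses envelopes of McShane type [16] and the penalization behind Ekeland's principle [17]. Withholding a decision near its boundary is familiar from differential privacy [18, 19]. The upper bound in Theorem 4 uses subbagging [20] and a random threshold as in [21]. Its lower bound hides structure at a scale that the sample cannot resolve, as in lower bounds for estimating the Bayes error [22].

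## 3 Notations and preliminary

Let $1\le k<m$. Samples are row vectors in the Euclidean unit ball $\mathcal X\subset\mathbb R^m$, and $e_1,\dots,e_m$ is the standard basis. For $T\subset\{1,\dots,m\}$, the vector $v_T$ is $v$ with the entries outside $T$ set to zero. The $i$-th largest entry of $v$ is $v_{(i)}$. We write $[t]_0^1=\min\{1,\max\{0,t\}\}$, $\operatorname{osc}F=\sup F-\inf F$, and $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$.

A training set is $S=(x_1,\dots,x_n)$, and $S^{\setminus j}$ omits $x_j$. In probabilistic statements, $S$ is drawn i.i.d. from a distribution $P$ on $\mathcal X$. Algorithms are deterministic and measurable. Their tuning constants may depend on $n$ and are held fixed under a deletion, as $\lambda_1$ and the normalization $1/n$ are in [1].

**Definition 1 (Uniform Stability [2]).** An algorithm $A$ has stability $(\beta_n)$ for a loss $\ell$ if, for all $n\ge2$, $S\in\mathcal X^n$ and $j\le n$,
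$$
\sup_{x\in\mathcal X}|\ell(A_S,x)-\ell(A_{S^{\setminus j}},x)|\le\beta_n .
$$

Replacing one sample then changes the loss by at most $2\beta_n$. Stability always refers to the loss of reconstruction from the selected features.

## 4 Method

**The scorer–selector model.** Let $h_w:\mathbb R^m\to\mathbb R^m$ be an autoencoder with $p\ge0$ trainable weights. Weights and scores range over bounded intervals, rescaled to $[0,1]$. For $v\in[0,1]^m$ and $w\in[0,1]^p$, put
$$
\ell(v,w;x)=\|x-h_w(x\operatorname{Diag}(v))\|_2^2 .
$$
Our only standing condition is that $\ell$ is continuous, is at most $M$, and is $G$-Lipschitz in $(v,w)$ for $\|\cdot\|_\infty$, uniformly in $x$. Every feedforward network with locally Lipschitz activations satisfies it. The case analyzed in [1] is $p=0$ and $h(z)=zW$, with $W=W_{\mathrm E}W_{\mathrm D}$. If $B$ is the spectral norm of $W$, one may take $M=(1+B)^2$ and $G=2B(1+B)$.

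For $|T|=k$, let
$$
K_T=\{\phi\in[0,1]^m:\phi_i\ge\phi_j\text{ for }i\in T,\ j\notin T\},\qquad
\Theta_T=\{(\phi,\phi_T,w):\phi\in K_T,\ w\in[0,1]^p\}.
$$
The parameter set $\Theta=\bigcup_T\Theta_T$ is a compact subset of $[0,1]^N$, where $N=2m+p$. A point $\theta=(\phi,\psi,w)$ consists of a scorer $\phi$, its top-$k$ selector $\psi$ with ties broken in any way, and the weights. Set
$$
\ell^{\rm selec}(\theta,x)=\ell(\psi,w;x),\qquad \ell^{\rm score}(\theta,x)=\ell(\phi,w;x),\qquad \alpha=\frac{\lambda_1}{1+\lambda_1}.
$$
Divided by $1+\lambda_1$, the objective of [1] is
$$
F_S(\theta)=\frac1n\sum_{i=1}^n\big[(1-\alpha)\ell^{\rm selec}(\theta,x_i)+\alpha\,\ell^{\rm score}(\theta,x_i)\big].
$$
The function $F_{S^{\setminus j}}$ omits the $j$-th summand, and $F_P=\mathbb EF_S$.

**A stable solver.** Fix $\tau>0$. Given a Lipschitz function $F$ on $\Theta$, the solver takes three steps.

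*Step 1: locate the first minimizer digit by digit.* A word $\omega=(\omega_1,\dots,\omega_R)$ with letters in $\{0,1\}^N$ names the closed cube
$$
C_\omega=\sum_{i\le R}2^{-i}\omega_i+[0,2^{-R}]^N.
$$
We consider only words whose cubes meet $\Theta$. Fix an order on the letters, and compare words of equal length lexicographically. With $\min\emptyset=+\infty$, define
$$
E_F(\omega)=\min_{C_\omega\cap\Theta}F-\min_\Theta F,\qquad
c_F(\omega)=\left[\min\left\{2-\frac{E_F(\omega)}\tau,\ \min_{\omega'<\omega}\frac{E_F(\omega')}\tau-2\right\}\right]_0^1 .
$$
Thus $c_F(\omega)=1$ when $C_\omega$ is nearly optimal and all earlier cubes are clearly worse. Taking maxima coordinatewise, let
$$
D(F)=\sum_{R\ge1}2^{-R}\max_{|\omega|=R}c_F(\omega)\,\omega_R\in[0,1]^N .
$$

*Step 2: clip to a box that contains all minimizers.* The global slope
$$
s_F(\theta)=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{(F(\theta)-F(\theta'))_+}{\|\theta-\theta'\|_\infty}
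$$
vanishes exactly at the global minimizers. For $i\le N$, put
$$
l_i(F)=\inf_{\theta\in\Theta}\{\theta_i+s_F(\theta)/\tau\},\qquad u_i(F)=\sup_{\theta\in\Theta}\{\theta_i-s_F(\theta)/\tau\}.
$$
Every minimizer $\hat\theta$ satisfies $0\le l_i\le\hat\theta_i\le u_i\le1$. Let $Y_i(F)=\max\{l_i,\min\{D_i,u_i\}\}$.

*Step 3: restore the top-$k$ constraint.* For $(\phi,\psi,w)\in[0,1]^N$, define $\rho(\phi,\psi,w)=(\phi',\psi',w)$ by
$$
\psi'_i=(\psi_i-\psi_{(k+1)})_+,\qquad \phi'_i=\max\{\psi'_i,\ \min\{\phi_i,\psi_{(k)}-\psi_{(k+1)}\}\}.
$$

The output is $A^\tau_S=\rho(Y(F_S))$. It lies in $\Theta$ (Lemma 1), so it is a single network of the original architecture and reads at most $k$ features.

## 5 Algorithmic stability and generalization

**Regular samples.** The following notion identifies the samples on which the solver leaves the exact solution unchanged. The solver's stability does not depend on it.

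**Definition 2.** $F$ is *$\tau$-regular* if it has a minimizer $(\hat\phi,\hat\psi,\hat w)$ such that
$$
s_F(\theta)\ge\tau\|(\psi,w)-(\hat\psi,\hat w)\|_\infty\quad\text{for all }\theta=(\phi,\psi,w)\in\Theta .
$$

All minimizers then share $(\hat\psi,\hat w)$. Quadratic growth, $F(\theta)-F(\hat\theta)\ge\tau\|\theta-\hat\theta\|_\infty^2$, is a sufficient condition.

In the linear case we can be explicit. Let $\Sigma=\frac1n\sum_ix_i^\top x_i$, and let $\sigma$ be the least eigenvalue of the entrywise product $Q=\Sigma\circ WW^\top$. Let $\gamma$ be the gap between the two smallest of the $\binom mk$ numbers $\min_{\Theta_T}F_S$.

**Proposition 1.** *Let $h(z)=zW$, $\lambda_1\ge0$ and $\sigma,\gamma>0$. Then $F_S$ is $\tau$-regular for every*
$$
\tau\le\tau_S:=\min\{\gamma,\ 2\sigma^2/(3B^2)\}.
$$
*If also $\gamma>G/n$, then any exact minimizers $\hat\theta$ of $F_S$ and $\hat\theta^{\setminus j}$ of $F_{S^{\setminus j}}$ satisfy*
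$$
\|\ell^{\rm selec}(\hat\theta,\cdot)-\ell^{\rm selec}(\hat\theta^{\setminus j},\cdot)\|_\infty\le\frac{3B^2G^2}{2\sigma^2n}.
$$

Under these conditions, the factor $1/\lambda_1$ in (1) is therefore unnecessary even for the original algorithm.

**Uniform stability.** Our main theorem places no condition on the sample or the distribution.

**Theorem 1 (Uniform Stability).** *Let $\lambda_1\ge0$, $\tau>0$ and $n\ge2$.*

*(a) For every $S\in\mathcal X^n$ and every $j$, we have $\|A^\tau_S-A^\tau_{S^{\setminus j}}\|_\infty\le2G/(n\tau)$. Hence*
$$
\|\ell^{\rm selec}(A^\tau_S,\cdot)-\ell^{\rm selec}(A^\tau_{S^{\setminus j}},\cdot)\|_\infty\le\frac{2G^2}{n\tau}.\tag{2}
$$

*(b) If $F_S$ is $\tau$-regular, then $A^\tau_S$ has the same selector and weights as every exact minimizer of $F_S$.*

*(c) For every $P$ there are a minimizer $\theta_P$ of $F_P$ and numbers $\Gamma_1,\Gamma_2,\ldots\in(0,\infty]$, all independent of $n$ and $\tau$, with the following property. Let $\eta_n=M\sqrt{2(N+2)\ln n/n}+4G/n$. If $\eta_n\le\tau\le\Gamma_R/4$, then with probability at least $1-2n^{-2}$,*
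$$
\|A_S^\tau-\theta_P\|_\infty\le\max\{2^{1-R},\ 4\sqrt{\eta_n/\tau}\}.
$$
*In particular, $A_S^{\tau_n}\to\theta_P$ almost surely whenever $\tau_n\to0$ and $\tau_n\sqrt{n/\ln n}\to\infty$.*

The choice $\tau=\min\{\sqrt{\lambda_1},\lambda_1\}$ gives the rate (1) on all samples. A constant $\tau$ gives $\mathcal O(1/n)$ for all $\lambda_1$, including zero. Part (c) allows any set of minimizers, so it covers duplicated features and the symmetries of trained networks.

**Generalization error bound.** Let $L^{\rm selec}$ and $L^{\rm selec}_{emp}$ be the population and sample means of $\ell^{\rm selec}$. Inserting (2) into the inequality of [5] gives the next result.

**Theorem 2 (Generalization Error).** *For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
|L^{\rm selec}(A^\tau_S)-L^{\rm selec}_{emp}(A^\tau_S)|\le e\left[\frac{132\,G^2}{n\tau}\ln\frac{e^2}\delta+M\sqrt{\frac2n\ln\frac{e^2}\delta}\right].
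$$

In [1], the factor $1/\min\{\sqrt{\lambda_1},\lambda_1\}$ multiplies the $n^{-1/2}$ term. Here that term contains no tuning parameter.

**Optimality.** Call an algorithm with values in $\Theta$ *consistent* if $F_P(A_S)\to\min_\Theta F_P$ in probability for every $P$. Call the model *rich* if some $h_w$ fixes the points $0,\pm e_1,\dots,\pm e_{k+1}$. For example, a linear autoencoder is rich if it can represent the projection onto the first $k+1$ coordinates.

**Theorem 3 (Threshold for Bounded Networks).**

*(a) Let $m=2$, $k=1$, $W=I$, $\lambda_1\le1$, $n\ge5$ and $\tau\le1/24$. Every algorithm with the property in Theorem 1(b) has $\beta_n\ge1/(4n\tau+4)$.*

*(b) For every rich model, every $\lambda_1\ge0$ and every positive sequence $(\beta_n)$, a consistent algorithm with stability $(\beta_n)$ exists if and only if $n\beta_n\to\infty$. Sufficiency does not require richness.*

*(c) In a rich model, no algorithm with stability $\mathcal O(n^{-1/2})$ is consistent uniformly over $P$.*

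By (a), the bound (2) is optimal up to a constant when $n\tau\ge1$. Letting $\tau\to0$ in (a) also shows that an unconditional theorem must depart from exact minimization on some samples. By (c), the constants in Theorem 1(c) must depend on $P$.

**Unrestricted decoders.** The network model was introduced in [1] to approximate a general problem. In that problem one chooses a pair $(T,H)$, with $|T|=k$ and $H:\mathbb R^m\to\mathbb R^m$ Borel, and incurs the loss $\|x-H(x_T)\|_2^2$. Write $L_P(T,H)$ for the expected loss, and set
$$
L_T(P)=\mathbb E\|x-\mathbb E[x\mid x_T]\|_2^2,\qquad L^*(P)=\min_{|T|=k}L_T(P).
$$
An algorithm that outputs such pairs is *universally consistent* if $L_P(A_S)\to L^*(P)$ in probability for every $P$.

**Theorem 4 (Threshold for Unrestricted Decoders).** *For all $1\le k<m$ and every positive sequence $(\beta_n)$, a universally consistent deterministic algorithm with stability $(\beta_n)$ exists if and only if $\sqrt n\,\beta_n\to\infty$. When one exists, it can be taken to be symmetric.*

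The two thresholds differ because of ties. For bounded networks, optimal values can be estimated at a known rate, so a slowly shrinking tolerance eventually separates ties from positive gaps. For unrestricted decoders, a tie can look like a positive gap at infinitely many sample sizes.

## 6 Discussion

**Effect of $n$.** The choice $\tau_n=1/\ln n$ gives stability $2G^2\ln n/n$, almost sure convergence for every $P$, and a generalization gap of order $n^{-1/2}$. The logarithm can be replaced by any more slowly diverging sequence, but not by a constant.

**Effect of $\lambda_1$ and $k$.** In the linear setting of [1], the bound (2) equals $8B^2(1+B)^2/(n\tau)$, which is free of $\lambda_1$, $k$ and $m$. For trained networks, the architecture enters through $G$.

**Agreement with the original algorithm.** In the linear setting, $\tau_S$ is a continuous function of $\Sigma$. Suppose that its population value $\tau_P$ is positive and that $\tau\le\tau_P/2$. Hoeffding's inequality for the entries of $\Sigma$ gives $\tau_S\ge\tau$ with probability at least $1-2m^2e^{-cn}$, where $c>0$ depends on $P$ and the model. On this event, our solver returns exactly the selector of [1].

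**Stability of the selected features.** Suppose that the selector of $\theta_P$ has $k$ nonzero entries. With $\tau_n$ as in Theorem 1(c), the selected set almost surely equals their index set for all large $n$. Independent training sets thus eventually select the same features, even when several subsets are optimal.

**Role of determinism.** One external uniform random number lets the construction in Theorem 4 reach every rate with $n\beta_n\to\infty$ (see the end of A.6). The barrier at $n^{-1/2}$ is therefore specific to deterministic algorithms.

**Computational complexity.** Like the minimizer analyzed in [1], our solver is defined through global optimization. It also involves exponentially many cubes, and we make no claim of computational efficiency.

## 7 Conclusions

The scorer–selector objective admits a deterministic solver that is uniformly stable on every sample, for every $\lambda_1\ge0$ and every bounded Lipschitz network. Consistency costs an arbitrarily slowly growing factor over $1/n$, and this factor is necessary. With unrestricted decoders, the same statement holds with $1/\sqrt n$ in place of $1/n$. It remains open whether gradient-based training can achieve comparable guarantees.

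## Supplementary Material

We use the Efron–Stein inequality [24, Theorem 3.1]. If $Z$ has independent coordinates, $Z^i$ resamples the $i$-th one, and $f$ is square integrable, then
$$
\operatorname{Var}f(Z)\le\tfrac12\sum_i\mathbb E(f(Z)-f(Z^i))^2 .
$$

We also use two consequences of the definitions in Section 4:
$$
|E_F(\omega)-E_{F'}(\omega)|\le\operatorname{osc}(F-F'),\qquad |s_F(\theta)-s_{F'}(\theta)|\le\operatorname{Lip}(F-F').\tag{3}
$$
The first holds because the difference of the minima of $F$ and $F'$ over any set lies between $\inf(F-F')$ and $\sup(F-F')$. The second follows by comparing difference quotients. Since $\Theta$ has diameter at most 1, both right-hand sides are at most $G/n$ when $F=F_S$ and $F'=F_{S^{\setminus j}}$.

### A.1 Proof of Proposition 1

Let $T$ be the optimal subset and let $\hat\theta=(\hat\phi,\hat\phi_T)$ be a minimizer. Fix $\theta=(\phi,\psi)\in\Theta$, and write $s=s_{F_S}(\theta)$ and $a=\|\psi-\hat\phi_T\|_\infty\le1$.

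If $\theta\notin\Theta_T$, then $F_S(\theta)-F_S(\hat\theta)\ge\gamma$, so
$$
s\ge\gamma\ge\gamma a.\tag{4}
$$

Now let $\theta\in\Theta_T$ and $a>0$. Put $v=\hat\phi-\phi$ and $b=\|v\|_\infty\ge a$. For all row vectors $y,z$,
$$
yQz^\top=\frac1n\sum_i\langle x_i\operatorname{Diag}(y)W,\ x_i\operatorname{Diag}(z)W\rangle .
$$
Hence $|yQz^\top|\le B^2\|y\|_\infty\|z\|_\infty$ and $\sigma\le B^2$. Also $yQy^\top\ge\sigma\|y\|_\infty^2$.

The function $f(y)=F_S(y,y_T)$ on the convex set $K_T$ is a quadratic polynomial, with quadratic part $(1-\alpha)y_TQy_T^\top+\alpha\,yQy^\top$. Let $d$ be any vector such that $\phi+d$ and $\hat\phi-d$ lie in $K_T$. The definition of $s$ gives $-\langle\nabla f(\phi),d\rangle\le s\|d\|_\infty$, and optimality gives $\langle\nabla f(\hat\phi),d\rangle\le0$. Adding them,
$$
2(1-\alpha)\,v_TQd_T^\top+2\alpha\,vQd^\top\le s\|d\|_\infty.\tag{5}
$$

The choice $d=v$ yields $2\alpha\sigma b\le s$.

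Next, let $d$ be $v$ with each entry clipped to $[-a,a]$. Then $d_T=v_T$ and $\|d\|_\infty=a$. The entry $(\phi+d)_i$ is the median of $\phi_i-a$, $\hat\phi_i$ and $\phi_i+a$. It lies between $\phi_i$ and $\hat\phi_i$ and is nondecreasing in both. Thus $\phi+d\in K_T$, and symmetrically $\hat\phi-d\in K_T$. Now (5) gives
$$
2(1-\alpha)\sigma a\le s+2\alpha B^2b\le s(1+B^2/\sigma).
$$
Adding $2\alpha\sigma a\le s$, we obtain $2\sigma a\le3sB^2/\sigma$, that is,
$$
s\ge\frac{2\sigma^2}{3B^2}\,a.\tag{6}
$$
Inequalities (4) and (6) prove regularity.

Finally, (3) gives $s_{F_S}(\hat\theta^{\setminus j})\le G/n$. If $\gamma>G/n$, then (4) forces $\hat\theta^{\setminus j}\in\Theta_T$. By (6), the two selectors differ by at most $3B^2G/(2\sigma^2n)$. Multiplying by $G$ completes the proof. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *The map $\rho$ sends $[0,1]^N$ into $\Theta$, fixes $\Theta$ pointwise, and is 2-Lipschitz for $\|\cdot\|_\infty$. It leaves $(\psi,w)$ unchanged if $\psi$ has at most $k$ nonzero entries.*

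*Proof.* Let $T$ index $k$ largest entries of $\psi$, and let $t=\psi_{(k)}-\psi_{(k+1)}$. For $i\in T$ we have $\psi_i'\ge t$, so $\phi_i'=\psi_i'$. For $i\notin T$ we have $\psi_i'=0$ and $\phi_i'\le t$. The image therefore lies in $\Theta_T$.

If $\psi$ has at most $k$ nonzero entries, then $\psi_{(k+1)}=0$ and $\psi'=\psi$. If the input lies in some $\Theta_T$, then also $t=\min_{i\in T}\phi_i$, which gives $\phi'=\phi$.

Order statistics are 1-Lipschitz, so $\psi'$ and $t$ are 2-Lipschitz. Maxima and minima preserve this constant. ∎

The solver is symmetric because $F_S$ is. It is measurable because $D(F_S)$ is continuous in $S$, while $l_i$ and $u_i$ are semicontinuous: $s_{F_S}(\theta)$ is jointly lower semicontinuous and $\Theta$ is compact.

**Part (a).** By (3), a deletion changes each $c_F(\omega)$, $l_i$ and $u_i$ by at most $G/(n\tau)$. Since $\sum_R2^{-R}=1$, the same bound holds for each $D_i$, and hence for each $Y_i$. Lemma 1 gives the bound on the parameters, and the Lipschitz property of the loss gives (2).

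**Part (b).** Let $i$ be a coordinate of $(\psi,w)$. Regularity gives
$$
\theta_i-s_{F_S}(\theta)/\tau\le\hat\theta_i\le\theta_i+s_{F_S}(\theta)/\tau\quad\text{for all }\theta\in\Theta,
$$
so $l_i=u_i=\hat\theta_i$. The last two blocks of $Y$ are therefore $(\hat\psi,\hat w)$, and $\rho$ preserves them.

**Part (c).** Let $\omega^R$ be the first word of length $R$ with $E_{F_P}(\omega^R)=0$. The cube of $\omega^R$ contains a minimizer, and so does one of its children. Hence the length-$R$ prefix of $\omega^{R+1}$ is at most $\omega^R$. That prefix has zero excess, so it equals $\omega^R$.

The words $\omega^R$ are thus the prefixes of one infinite word $(\omega_1^*,\omega_2^*,\dots)$. The point $\theta_P=\sum_i2^{-i}\omega_i^*$ lies in all the cubes $C_{\omega^R}$. It is a limit of minimizers of $F_P$, so it is a minimizer. Define
$$
\Gamma_R=\min\{E_{F_P}(\omega):|\omega|=r\le R,\ \omega<\omega^r\}>0 .
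$$

Choose one point of $\Theta$ in each cube of the grid of side $1/n$ that meets $\Theta$. There are at most $n^N$ such points. By Hoeffding's inequality and a union bound, with probability at least $1-2n^{-2}$,
$$
|F_S-F_P|\le M\sqrt{(N+2)\ln n/(2n)}
$$
at all of them. Since $F_S-F_P$ is $2G$-Lipschitz, this implies $\operatorname{osc}(F_S-F_P)\le\eta_n$. We work on this event and assume $\eta_n\le\tau\le\Gamma_R/4$.

For $r\le R$, (3) gives $E_{F_S}(\omega^r)\le\tau$, and $E_{F_S}(\omega)\ge3\tau$ for every $\omega<\omega^r$. Hence $c_{F_S}(\omega^r)=1$. Earlier words have weight zero because of the first term in the definition of $c_F$, and later words because of the second. The first $R$ digits of $D(F_S)$ are therefore those of $\theta_P$, and
$$
\|D(F_S)-\theta_P\|_\infty\le2^{-R}.\tag{7}
$$

It remains to control the clipping. We have $F_S(\theta_P)\le\min F_S+\eta_n$. For $t>0$, let $\theta$ minimize $F_S+t\|\cdot-\theta_P\|_\infty$ over $\Theta$. The triangle inequality gives $s_{F_S}(\theta)\le t$, and comparison with $\theta_P$ gives $\|\theta-\theta_P\|_\infty\le\eta_n/t$. Taking $t=\sqrt{\eta_n\tau}$, we find
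$$
l_i\le(\theta_P)_i+2\sqrt{\eta_n/\tau},\qquad u_i\ge(\theta_P)_i-2\sqrt{\eta_n/\tau}.
$$
Since $\min\{D_i,u_i\}\le Y_i\le\max\{D_i,l_i\}$, these bounds and (7) give
$$
\|Y-\theta_P\|_\infty\le\max\{2^{-R},\ 2\sqrt{\eta_n/\tau}\}.
$$
Lemma 1 yields the stated inequality.

For the last assertion, fix $R$. The condition $\eta_n\le\tau_n\le\Gamma_R/4$ holds for all large $n$, and $\eta_n/\tau_n\to0$. By the Borel–Cantelli lemma, $\limsup_n\|A_S^{\tau_n}-\theta_P\|_\infty\le2^{1-R}$ almost surely. Let $R\to\infty$. ∎

### A.3 Proof of Theorem 2

Corollary 1 of [5] states the following. Suppose that the loss lies in $[0,M]$ and that replacing one sample changes it by at most $\beta'$ at every test point. Then, with probability at least $1-\delta$, the absolute generalization gap is at most
$$
e\left[33\beta'\ln(e^2/\delta)+M\sqrt{2\ln(e^2/\delta)/n}\right].
$$
By (2), we may take $\beta'=4G^2/(n\tau)$. ∎

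No other result in this paper depends on [5].

### A.4 Proof of Theorem 3

**Part (a).** Let $S$ contain $i=\lceil n(1/2+\tau)\rceil$ copies of $e_1$ and $n-i$ copies of $e_2$. For each subset, the optimal scorer may be taken to be $(1,1)$. The optimal value is $1-\alpha$ times the frequency of the omitted feature. Thus
$$
\gamma=(1-\alpha)(2i/n-1)\ge\tau,\qquad \sigma=1-i/n\ge\tfrac12-\tfrac1{24}-\tfrac15\ge\tfrac14,\qquad B=1 .
$$
By Proposition 1, $F_S$ is $\tau$-regular. Its optimal selector is $(1,0)$, which has loss 0 at $e_1$.

The sample with the two counts exchanged is also $\tau$-regular, and its optimal selector has loss 1 at $e_1$. It is obtained from $S$ by $2i-n\le2n\tau+2$ replacements. Hence $1\le2\beta_n(2n\tau+2)$.

**A test statistic.** The following setup is shared with Theorem 4. Consider an algorithm with stability $(\beta_n)$ that outputs pairs $(T,H)$. This includes network outputs, since $\theta\in\Theta_T$ corresponds to $H(z)=h_w(z\operatorname{Diag}(\psi))$. Define
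$$
z_j(S)=\tfrac12\big(\ell(A_S,e_j)+\ell(A_S,-e_j)\big),\qquad \chi(S)=[3z_1(S)-1]_0^1,\qquad q_n(P)=\mathbb E_{S\sim P^n}\chi(S).
$$
If $j\notin T$, then $z_j=1+\|H(0)\|_2^2\ge1$.

One replacement changes $z_1$ by at most $2\beta_n$, and $\chi$ by at most $\min\{1,6\beta_n\}$. Coupling two samples coordinate by coordinate gives
$$
|q_n(P)-q_n(P')|\le n\min\{1,6\beta_n\}\,\mathrm{TV}(P,P').\tag{8}
$$

**Lemma 2.** *Let $\mathcal M=\{S:1/4\le z_1(S)\le3/4\}$. If $\beta_n\le1/24$, then*
$$
q_n(P)(1-q_n(P))\le(18n\beta_n^2+1/4)\,P^n(\mathcal M).
$$

*Proof.* If $S\notin\mathcal M$, then $\chi(S)\in\{0,1\}$, and no single replacement changes this value. The Efron–Stein inequality gives $\operatorname{Var}\chi\le18n\beta_n^2P^n(\mathcal M)$. Also $\mathbb E[\chi(1-\chi)]\le P^n(\mathcal M)/4$. The two left-hand sides sum to $q_n(1-q_n)$. ∎

For $|t|\le1/2$, let $\pi_t$ put mass $a_j/2$ on each of $e_j$ and $-e_j$, where
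$$
a_1=\frac{1+t}{2k},\qquad a_2=\frac{1-t}{2k},\qquad a_j=\frac1k\quad(3\le j\le k+1).
$$
Then $\mathrm{TV}(\pi_t,\pi_{t'})=|t-t'|/(2k)$. Every $T$ omits some $j\le k+1$. The selector's risk under $\pi_t$ therefore satisfies
$$
\sum_ja_jz_j\ge\begin{cases}a_1,&1\notin T,\\ a_2+a_1z_1,&1\in T.\end{cases}\tag{9}
$$

**Part (b).** If $n\beta_n\to\infty$, apply Theorem 1 with $\tau_n=\max\{2G^2/(n\beta_n),n^{-1/4}\}$.

Conversely, consider a consistent algorithm in a rich model. We have
$$
\min F_{\pi_t}=(1-\alpha)\min\{a_1,a_2\}.
$$
The lower bound is (9). It is attained by the network in the definition of richness, with all scores equal to 1 and with $T$ equal to $\{1,\dots,k+1\}$ minus its lightest feature.

Since $\alpha<1$, consistency forces $\sum_ja_jz_j\to\min\{a_1,a_2\}$ in probability. Fix $t>0$. By (9), $z_1\to0$ in probability under $\pi_t$, while $\Pr(1\notin T)\to1$ under $\pi_{-t}$. Thus $q_n(\pi_t)\to0$ and $q_n(\pi_{-t})\to1$. Now (8) gives $\liminf_n n\beta_n\ge k/(6t)$. Let $t\downarrow0$.

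**Part (c).** Suppose that the algorithm is consistent and that $\beta_n=\mathcal O(n^{-1/2})$. By the limits just proved and continuity in $t$, for large $n$ there is $t_n\in[-1/2,1/2]$ with $q_n(\pi_{t_n})=1/2$. By Lemma 2, the probability of $\mathcal M$ under $\pi_{t_n}$ is bounded away from zero. On $\mathcal M$ we have $1\in T$ and $z_1\ge1/4$. By (9), the excess objective there is at least $(1-\alpha)/(16k)$. ∎

### A.5 Proof of Theorem 4: necessity

Suppose that a universally consistent algorithm has $\beta_n\le C/\sqrt n$ for all $n$ in an infinite set $\mathcal N$.

**Step 1: the statistic must approach $\{0,1\}$.** Let $P$ give mass at least $a>0$ to each of $\pm e_1$. If $1\in T$, the only points $x\in\mathcal X$ with $x_T=\pm e_1$ are $\pm e_1$ themselves. Redefining $H(\pm e_1)=\pm e_1$ therefore shows that
$$
L_P(A_S)\ge L^*(P)+2az_1(S)\quad\text{whenever }1\in T.\tag{10}
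$$
On $\mathcal M$ we have $1\in T$ and $z_1\ge1/4$. Consistency thus gives $P^n(\mathcal M)\to0$, and Lemma 2 yields
$$
q_n(P)(1-q_n(P))\to0\quad\text{along }\mathcal N.\tag{11}
$$
We construct one such $P$ that violates (11).

**Step 2: a family with an adjustable tie.** Let $J=[1/4,1/2]^2\times\{0\}^{m-2}\subset\mathcal X$. For a probability measure $\nu$ on $J$ and $|t|\le1/2$, set
$$
P_{t,\nu}=\frac{k\pi_t+\nu}{k+1}.
$$
With $(X_1,X_2)$ the first two coordinates under $\nu$, let
$$
V_1(\nu)=\mathbb E\operatorname{Var}(X_2\mid X_1),\qquad V_2(\nu)=\mathbb E\operatorname{Var}(X_1\mid X_2),\qquad \Delta(\nu)=V_1(\nu)-V_2(\nu).
$$
Both $V_i$ lie in $[0,1/64]$.

Let $T_1=\{1,\dots,k+1\}\setminus\{2\}$ and $T_2=\{1,\dots,k+1\}\setminus\{1\}$. Under either projection, the image of $J$ is disjoint from the images of the atoms of $\pi_t$. Hence
$$
(k+1)L_{T_1}(P_{t,\nu})=\frac{1-t}2+V_1(\nu),\qquad (k+1)L_{T_2}(P_{t,\nu})=\frac{1+t}2+V_2(\nu).
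$$
Both values are less than 1. Any other $T$ omits both 1 and 2, or omits some $j\in\{3,\dots,k+1\}$, so it has $(k+1)L_T\ge1$.

Thus $T_1$ is the unique optimal subset when $t>\Delta(\nu)$, and $T_2$ is when $t<\Delta(\nu)$. A consistent algorithm selects a unique optimal subset with probability tending to 1. Together with (10), this gives
$$
q_n(P_{t,\nu})\to\begin{cases}0,&t>\Delta(\nu),\\ 1,&t<\Delta(\nu).\end{cases}\tag{12}
$$
Write $P_\nu=P_{\Delta(\nu),\nu}$ for the tied distribution.

**Step 3: near each tie there is a tie on which the algorithm is undecided.**

*Claim. Let $\nu$ be finitely supported, $\varepsilon\in(0,1)$ and $n_0\ge1$. There are $n\in\mathcal N$ with $n>n_0$ and a finitely supported $\nu'$ such that*
$$
\mathrm{TV}(P_\nu,P_{\nu'})\le\varepsilon,\qquad |q_n(P_{\nu'})-1/2|\le1/8 .
$$

Let $\mu_0$ be the uniform law on $J$, and let $\bar\nu=(1-\varepsilon)\nu+\varepsilon\mu_0$. In each of the two coordinates, the marginals of $\nu$ and $\mu_0$ are mutually singular. So $V_1$ and $V_2$ are additive over this mixture. Since $\Delta(\mu_0)=0$,
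$$
t_0:=\Delta(\bar\nu)=(1-\varepsilon)\Delta(\nu).
$$
By (12), some $n\in\mathcal N$ with $n>n_0$ satisfies
$$
q_n(P_{t_0+\varepsilon/256,\,\bar\nu})<1/2<q_n(P_{t_0-\varepsilon/256,\,\bar\nu}).
$$
By continuity, there is $y\in[-1,1]$ such that $t=t_0+\varepsilon y/256$ has $q_n(P_{t,\bar\nu})=1/2$. Fix this $n$ and $t$.

We now replace $\mu_0$ by a finitely supported measure that restores the tie. For a large integer $K$, draw independently:

- $K$ vertical pairs $\{x,x+e_2/8\}$, with $x$ uniform on the lower half of $J$, each pair having mass $(1+y)/(2K)$;
- $K$ horizontal pairs $\{x,x+e_1/8\}$, with $x$ uniform on the left half of $J$, each pair having mass $(1-y)/(2K)$.

Split the mass of each pair equally between its two points. Call the resulting probability measure $\mu$, and let $\nu'=(1-\varepsilon)\nu+\varepsilon\mu$.

Almost surely, no pair shares a first or second coordinate with another pair or with an atom of $\nu$. A vertical pair then contributes $1/256$ times its mass to $V_1$ and nothing to $V_2$. A horizontal pair does the opposite. Hence
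$$
\Delta(\nu')=t_0+\varepsilon y/256=t,\qquad\text{so}\qquad P_{\nu'}=P_{t,\nu'}.
$$
Moreover, $|t-\Delta(\nu)|\le\varepsilon$ and $\mathrm{TV}(\nu,\nu')\le\varepsilon$, which give $\mathrm{TV}(P_\nu,P_{\nu'})\le\varepsilon$.

A uniformly chosen member of a random pair has law $\mu_0$, and distinct pairs are independent. Averaged over the pairs, an $n$-sample from $P_{t,\nu'}$ can therefore be coupled to equal an $n$-sample from $P_{t,\bar\nu}$ unless some pair is used twice. Each pair has mass at most $1/K$, so
$$
|\mathbb E\,q_n(P_{t,\nu'})-1/2|\le n^2/K .
$$
By (8), resampling one pair changes $q_n(P_{t,\nu'})$ by at most $n/K$. The Efron–Stein inequality bounds its variance by $n^2/K$. For large $K$, some realization therefore satisfies the claim.

**Step 4: passing to the limit.** Start from a point mass $\nu_0$ on $J$ and $n_0=1$. For $i\ge1$, apply the claim to $\nu_{i-1}$ and $n_{i-1}$, with $\varepsilon_i=2^{-i}/(8n_{i-1})$, to obtain $\nu_i$ and $n_i$.

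The distributions $P_{\nu_i}$ are Cauchy in total variation. Their limit $P$ satisfies
$$
\mathrm{TV}(P,P_{\nu_i})\le\sum_{j>i}\varepsilon_j\le\frac1{8n_i}.
$$
By (8), $q_{n_i}(P)\in[1/4,3/4]$ for every $i\ge1$. Also $P$, like each $P_{\nu_i}$, gives mass at least $1/(8(k+1))$ to each of $\pm e_1$. This contradicts (11). ∎

### A.6 Proof of Theorem 4: sufficiency

Assume $\sqrt n\,\beta_n\to\infty$, and let
$$
b=\left\lfloor\min\{(\sqrt n\,\beta_n/76)^{1/3},\ n^{1/8}\}\right\rfloor ,
$$
so that $b\to\infty$. For the finitely many $n$ with $b=0$ or $b>n-2$, output a fixed pair.

**Construction.** For a $b$-tuple $Z$ of samples, let $H_T^Z$ be the partitioning estimate of $x$ from $x_T$, on a grid of side $b^{-1/(2k)}$. It returns the mean of those points of $Z$ whose $T$-coordinates lie in the query's cell, and 0 if there are none. Its values lie in $\mathcal X$.

Partitioning regression estimates on $\mathbb R^k$ are consistent in mean square for every distribution with square-integrable response, provided the side $h$ satisfies $h\to0$ and $bh^k\to\infty$ [23, Theorem 4.2]. Applying this to each coordinate of $x$ gives, for every $P$,
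$$
\bar L_T:=\mathbb E_{Z\sim P^b}L_P(T,H^Z_T)\to L_T(P).\tag{13}
$$

Let $\hat H_T$ be the average of $H_T^Z$ over all ordered $b$-tuples of distinct sample indices. Let $\hat L_T$ be the average of $\|x-H_T^Z(x_T)\|_2^2\in[0,4]$ over all ordered $(b+1)$-tuples $(Z,x)$ of distinct sample indices.

Fix a Borel injection $\xi:\mathcal X\to[0,1]$ and an order on the $k$-subsets. Define
$$
U=\operatorname{dist}\Big(n^{-1/2}\sum_{i}\xi(x_i),\ \mathbb Z\Big),\qquad \zeta=\frac{1+U}b,\qquad d_T=\hat L_T-\min_{T'}\hat L_{T'} .
$$
Let $\hat T$ be the first subset with $d_T<\zeta$, and let $c=[\,b^2\min_T|d_T-\zeta|\,]_0^1$. The output is $(\hat T,c\hat H_{\hat T})$. This rule is deterministic and symmetric.

**Stability.** A given index occurs in a fraction $b/n$ of the $b$-tuples. Deleting it therefore changes $\hat H_T$ pointwise by at most $2b/n$. Similarly, it changes $\hat L_T$ by at most $4(b+1)/n\le8b/n$. It changes $U$ by at most $n^{-1/2}$. Each $d_T-\zeta$ thus moves by at most
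$$
\kappa=\frac{16b}n+\frac1{b\sqrt n}.
$$

If $\hat T$ is unchanged, the reconstruction moves by at most $b^2\kappa+2b/n$. If $\hat T$ changes, some $d_T-\zeta$ crosses zero. The old and new values of $c$ then sum to at most $b^2\kappa$, so the same bound holds.

The squared loss is 4-Lipschitz in a reconstruction that lies in $\mathcal X$. The loss therefore changes by at most
$$
4(b^2\kappa+2b/n)\le76\,b^3/\sqrt n\le\beta_n .
$$

**Consistency.** We have $\mathbb E\hat L_T=\bar L_T$. One replacement changes $\hat L_T$ by at most $8b/n$, so $\operatorname{Var}\hat L_T\le32b^2/n$. Since $b^6/n\to0$, with probability tending to 1 every $d_T$ is within $b^{-2}$ of the deterministic number $\bar d_T=\bar L_T-\min_{T'}\bar L_{T'}$.

On this event, $c<1$ implies $|\zeta-\bar d_T|\le2b^{-2}$ for some $T$. This confines $U$ to $\binom mk$ deterministic intervals of length $4/b$. It therefore confines $n^{-1/2}\sum_i\xi(x_i)$ modulo 1 to at most $2\binom mk$ deterministic arcs of length at most $4/b$.

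Suppose that $P$ is not a point mass. Then $\operatorname{Var}\xi(x)>0$. By the central limit theorem, the centered normalized sum, taken modulo 1, converges weakly to an atomless law on the circle. By compactness of the circle, the largest probability of an arc of length $4/b$ tends to zero. Centering only rotates the arcs, so $\Pr(c=1)\to1$.

If $P$ is a point mass, then every $\hat L_T$ is zero, and $c=[b^2\zeta]_0^1=1$.

Finally, $d_{\hat T}\le2/b$ and $\hat L_T\to L_T(P)$ in probability for each $T$. Hence $L_{\hat T}(P)\to L^*(P)$ in probability. For each $T$, Jensen's inequality gives $\mathbb EL_P(T,\hat H_T)\le\bar L_T$, while $L_P(T,\hat H_T)\ge L_T(P)$ always. By (13) and Markov's inequality, $L_P(T,\hat H_T)\to L_T(P)$ in probability. There are finitely many subsets, so $L_P(\hat T,c\hat H_{\hat T})\to L^*(P)$ in probability. ∎

**External randomness.** If $U$ is replaced by an independent uniform variable on $[0,1]$, then $\kappa=16b/n$ for each value of $U$, and the stability is at most $72b^3/n$. The event $c<1$ has probability at most $4\binom mk/b+o(1)$, and the rest of the proof is unchanged. The choice $b=\lfloor\min\{(n\beta_n/72)^{1/3},n^{1/8}\}\rfloor$ then gives every rate with $n\beta_n\to\infty$.
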